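# A short proof of exact projection onto the perfect phylogeny model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Scoring a tree under the *Perfect Phylogeny Model* (PPM) requires a weighted projection of noisy mutation frequencies. Ray *et al.* (2019) show that their algorithm finds this projection exactly, for $q$ nodes, in $\mathcal O(q^2)$ steps and $\mathcal O(q)$ memory. Their proof uses convex duality, a regularity analysis of a solution path, and a recursive scheme of tree reductions.

**Results:** We prove the theorem from one product formula and one loop invariant. The proof is self-contained and covers all positive weights, all real data, ties, and both forms of the mass constraint. For the inequality form, the published stopping rule needs a correction, which we give. We also obtain the same bounds with no solution path, by repeatedly deleting mutants of negative abundance.

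## 1 Introduction

Bulk sequencing of a tumor or a bacterial population measures how frequent each mutation is. It does not reveal which mutants are present or how they are related. The PPM connects these quantities by assuming that each mutation arises once and is never lost (Kimura, 1969; El-Kebir *et al.*, 2015). A candidate tree can then be scored by the distance from the data to the frequencies that the tree allows.

The tool EXACT (Ray *et al.*, 2019) computes this score for every tree of a given size. Its main guarantee, Theorem 3.4 of that paper, is that each score is found exactly in quadratic time and linear memory. The proof is spread over that paper, its predecessor (Jia *et al.*, 2018), and their supplements. How much of it is needed?

We read the algorithm as starting from an empty population and adding mutants until their total mass is one. The rate at which each mutant is added turns out to be an explicit product along its ancestry. This has three consequences.

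**1.** The rates are visibly nonnegative, so a mutant that has been added never has to be removed. This limits the number of rounds to $q$.

**2.** All the products are obtained in two passes over the tree, so a round costs $\mathcal O(q)$ steps.

**3.** Optimality only has to be checked at the last point, where it takes one line. No dual problem is derived, and no property of an unknown solution path is needed.

## 2 Background and Related Work

Jia *et al.* (2018) introduced the algorithm for equal weights, and Ray *et al.* (2019) extended it to general weights. Table 1 lists the parts of their argument and what replaces each one here.

| Earlier proof | This proof |
|---|---|
| Fenchel conjugation and Moreau's decomposition (Ray *et al.*, Theorem 3.3) | The inequality (10) |
| Six lemmas on convexity, continuity, piecewise linearity and active sets (Ray *et al.*, Lemmas 10.1–10.6) | The update (8) |
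| Splitting into subtrees, slope bounds, pruning, star problems, and reduction (Ray *et al.*, Section 11; Jia *et al.*, Lemmas 3.14–3.16 and Theorem 3.17) | Lemma 3.1 |

Table 1. The two proofs compared.

Related fitting problems have been solved for the $\ell_1$ loss (Benabbas *et al.*, 2011; Schmidt and Raphael, 2024). Schmidt *et al.* (2025) treat convex losses, including least squares, by dynamic programming on a dual problem. That method requires describing and updating a piecewise-defined value function at each node, whereas we keep a few numbers per node. We did not have the text of that paper at hand, so this comparison concerns the method only.

Several ideas that we use are classical. Our invariant is the usual one of parametric principal pivoting. The fact that a sign condition on the direction bounds the number of pivots is known from Cottle (1972) and Pang and Chandrasekaran (1985); see also Pang and Han (2023). To apply that theory one must still prove the sign condition and solve each linear system in linear time. Lemma 3.1 does both in one calculation, after which the general theory is unnecessary. The recursion in that lemma is the series–parallel rule for resistors (Doyle and Snell, 1984), which also underlies the reduction step of Jia *et al.* (2018).

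The deletion algorithm of Section 3.3.2 extends the simplex projection of Michelot (1986) to trees, and is a primal form of the method of Chandrasekaran (1970). We justify it by an exchange argument of the kind used in discrete convex analysis (Murota, 2003).

## 3 Materials and Methods

Let $T$ be a rooted forest on $\mathcal V=\{1,\dots,q\}$. We allow forests because the observed mutations can form one when the root is unobserved. Add a node $0\notin\mathcal V$ as the parent of every root. We write $\bar i$ for the parent of $i$, $\partial i$ for its children, and $\Delta i$ for the set consisting of $i$ and its ancestors in $\mathcal V$, with $\Delta 0=\emptyset$. Set $U_{ji}=1$ if $j\in\Delta i$, and $U_{ji}=0$ otherwise.

The PPM relates mutant abundances $M$ to mutation frequencies $F$ by $F=UM$. Equivalently,

$$F_i=M_i+\sum_{c\in\partial i}F_c\qquad(i\in\mathcal V).\tag{1}$$

Given $\hat F\in\mathbb R^q$ and a diagonal matrix $D$ with positive diagonal, the projection problem, (9)–(10) in Ray *et al.* (2019), is

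$$\min_M\ f(M)=\tfrac12\|D(\hat F-UM)\|^2\quad\text{subject to } M\ge0,\ \ \mathbf 1^\top M=1\ \ (\text{or }\mathbf 1^\top M\le1).\tag{2}$$

We call the two versions the "$=$" case and the "$\le$" case. Put

$$w_i=D_{ii}^2,\qquad K=U^\top D^2U,\qquad N=U^\top D^2\hat F,$$

so that $\nabla f(M)=KM-N$. By (1), $U$ is invertible. Hence $K$ is positive definite and (2) has a unique minimizer.

If $F=UM$, then $(KM)_i=\sum_{j\in\Delta i}w_jF_j$. Therefore, with the convention $Z_0=0$,

$$Z=-KM\iff F_i=(Z_{\bar i}-Z_i)/w_i\ \text{ for all } i\in\mathcal V.\tag{3}$$

In particular, $E(Z):=\sum_{i\in\mathcal V}(Z_i-Z_{\bar i})^2/w_i$ equals $Z^\top K^{-1}Z$.

As in the original theorem, an arithmetic operation or comparison costs one step, and a stored number costs one unit of memory. All proofs are in Section 6.

### 3.1 A product formula for the rates

The algorithm calls a procedure *ComputeRates* on a nonempty set $\mathcal B\subseteq\mathcal V$. The procedure must return the vector $h$ that minimizes $E(h)$ subject to $h=1$ on $\mathcal B$, together with $\sigma=E(h)$. We implement it by writing down the answer.

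Going from the leaves upward, define $s_i$ for $i\in\mathcal V\cup\{0\}$ and $\theta_i$ for $i\in\mathcal V$ by

$$s_i=\sum_{c\in\partial i}\frac{1-\theta_c}{w_c},\qquad \theta_i=\begin{cases}0,&i\in\mathcal B,\\ 1/(1+w_is_i),&i\notin\mathcal B.\end{cases}\tag{4}$$

Going downward from $u_0=1$, define

$$u_i=\theta_iu_{\bar i}=\prod_{j\in\Delta i}\theta_j,\qquad m_i=\begin{cases}u_{\bar i}/w_i,&i\in\mathcal B,\\ 0,&i\notin\mathcal B.\end{cases}\tag{5}$$

**Lemma 3.1.** *We have $u\ge0$ and $m\ge0$, with $u=0$ on $\mathcal B$ and $m=0$ off $\mathcal B$, and*

$$Km=\mathbf 1-u.$$

*The output of ComputeRates is $h=\mathbf 1-u$ and $\sigma=\mathbf 1^\top m=s_0>0$. It is found in $\mathcal O(q)$ steps and memory.*

For intuition, place a resistance $w_i$ on the edge above $i$, hold node $0$ at voltage one, and ground $\mathcal B$. Then $u_i$ is the voltage at $i$, and $m_i$ is the current that leaves the tree there.

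### 3.2 The algorithm and the main theorem

Algorithm 1 is the algorithm of Ray *et al.* (2019), with $h,\sigma,\mu$ written for their $Z'^*,\mathcal L'',-\mathcal L'$. Each round lowers a parameter $t$, which adds mutants in the proportions $m$ (**line 4**). The round ends when a new node joins $\mathcal B$ (**lines 5 and 8**) or when the stopping value $t^*$ is reached (**lines 6–7**).

---

**Algorithm 1** Projection (input: $T,D,\hat F$; output: $M^*,F^*$)

1. $N_i\leftarrow\sum_{j\in\Delta i}w_j\hat F_j$ for all $i$; $\ t\leftarrow\max_iN_i$; $\ \mathcal B\leftarrow\arg\max_iN_i$; $\ Z\leftarrow0$; $\ \mu\leftarrow0$.
2. In the "$\le$" case, if $t\le0$, set $t^*\leftarrow0$ and $Z^*\leftarrow0$, and go to line 11.
3. **loop**
4. $\quad(h,\sigma)\leftarrow\text{ComputeRates}(\mathcal B)$.
5. $\quad P_i\leftarrow\dfrac{N_i+Z_i-th_i}{1-h_i}$ if $h_i<1$, and $P_i\leftarrow-\infty$ otherwise; $\ t^+\leftarrow\max_iP_i$.
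6. $\quad t^*\leftarrow t-(1-\mu)/\sigma$. In the "$\le$" case, $t^*\leftarrow\max\{t^*,0\}$.
7. $\quad$**if** $t^+<t^*$ **then break**.
8. $\quad Z\leftarrow Z-(t-t^+)h$; $\ \mu\leftarrow\mu+(t-t^+)\sigma$; $\ \mathcal B\leftarrow\mathcal B\cup\arg\max_iP_i$; $\ t\leftarrow t^+$.
9. **end loop**
10. $Z^*\leftarrow Z-(t-t^*)h$.
11. **return** $F_i^*=(Z^*_{\bar i}-Z^*_i)/w_i$ and $M_i^*=F_i^*-\sum_{c\in\partial i}F_c^*$ for all $i$.

---

**Theorem 3.2** (Theorem 3.4 of Ray *et al.*, 2019). *For every $T$, $D$ and $\hat F$, and in both cases of (2), Algorithm 1 returns the minimizer $M^*$ and $F^*=UM^*$. It takes $\mathcal O(q^2)$ steps and $\mathcal O(q)$ memory.*

Only field operations and comparisons occur, so rational input gives exact rational output.

In the "$=$" case, the iterates are those of the published algorithm. Its exit test $\mathcal L'(t^+)<-1$ is line 7 rearranged. Its restriction to nodes outside $\mathcal B$ and to candidates below $t$ holds automatically, as the proof shows, and we read a zero denominator as giving $P_i=-\infty$.

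We make two corrections. First, the published formula for $F_i^*$ has $D_{ii}^{-1}$ where $D_{ii}^{-2}$ is needed. Second, in the "$\le$" case, the published algorithm truncates $t^*$ at zero only after the loop. This can return a negative abundance (Section 4), which lines 2 and 6 prevent.

### 3.3 Extensions

Neither of the following extensions is used to prove Theorem 3.2.

#### 3.3.1 The dual formulation

The dual problem from which the earlier proof starts is a by-product of ours.

**Corollary 3.3** (Theorem 3.3 of Ray *et al.*, 2019). *The pair $(t^*,Z^*)$ is the unique minimizer of $t+\frac12E(Z)$ subject to $Z\le t\mathbf 1-N$, with the added constraint $t\ge0$ in the "$\le$" case. Line 11 recovers the solution of (2) from it.*

#### 3.3.2 Projection by deleting mutants

If one wants the bounds of Theorem 3.2 but not this particular algorithm, the solution path can be dropped as well.

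Give node $0$ the abundance $M_0=1-\sum_{i\in\mathcal V}M_i$, a coordinate on which $f$ does not depend. Let $A_0=\mathcal V$ in the "$=$" case and $A_0=\mathcal V\cup\{0\}$ in the "$\le$" case. Then (2) minimizes $f$ over the nonnegative vectors that sum to one and are supported in $A_0$.

For nonempty $A\subseteq A_0$, let $M^A$ be the unique minimizer of $f$ over the vectors that sum to one and are supported in $A$, *with no sign constraints*.

**Lemma 3.4.** *Let $M^*$ solve (2). If $A$ contains the support of $M^*$, then $M_i^*\le\max\{M_i^A,0\}$ for all $i$.*

A mutant with $M_i^A\le0$ can therefore be discarded permanently.

---

**Algorithm 2** Projection by deletion

1. $A\leftarrow A_0$.
2. **while** $M^A$ has a negative entry **do** $A\leftarrow\{i:M_i^A>0\}$.
3. **return** $M^A$.

---

To compute $M^A$, take $s$ and $\theta$ from (4) with $\mathcal B=A\setminus\{0\}$, which may be empty. Then evaluate $\beta$ upward and $y$ downward:

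$$\begin{aligned}\beta_i&=\sum_{c\in\partial i}\big(\theta_c\beta_c+(1-\theta_c)\hat F_c\big),& y_0&=\begin{cases}0,&0\in A,\\(\beta_0-1)/s_0,&0\notin A,\end{cases}\\ y_i&=\theta_i\big(y_{\bar i}+w_i(\beta_i-\hat F_i)\big),& F_i&=\hat F_i+(y_i-y_{\bar i})/w_i.\end{aligned}\tag{6}$$

**Theorem 3.5.** *The vector $F$ in (6) equals $UM^A$. Algorithm 2 solves (2) in $\mathcal O(q^2)$ steps and $\mathcal O(q)$ memory.*

## 4 Numerical Examples

Both examples can be checked by hand.

**Unequal weights.** Let root $1$ have children $2$ and $3$. Take $D=\operatorname{diag}(1,1,2)$, $\hat F=(1,\frac34,\frac12)$, and the "$=$" constraint. Algorithm 1 takes the two rounds in Table 2. Algorithm 2 first finds $M^A=(-\frac14,\frac34,\frac12)$, deletes node $1$, and then reaches the same answer.

| $\mathcal B$ | $t$ | $u$ | $m$ | $t^+$ | $t^*$ | Abundances after the round |
|---|---|---|---|---|---|---|
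| $\{3\}$ | $3$ | $(\frac45,\frac45,0)$ | $(0,0,\frac15)$ | $\frac{23}{16}$ | $-2$ | $(0,0,\frac5{16})$ |
| $\{2,3\}$ | $\frac{23}{16}$ | $(\frac49,0,0)$ | $(0,\frac49,\frac19)$ | $-\frac14$ | $\frac15$ | $(0,\frac{11}{20},\frac9{20})$ |

Table 2. A run of Algorithm 1.

**The stopping rule.** Let root $1$ have the single child $2$. Take $D=I$, $\hat F=(0,\frac12)$, and the "$\le$" constraint. The published loop moves from $t=\frac12$ to $t=-\frac12$, where $Z=(-\frac12,-1)$ and $h=(1,1)$. It then extrapolates back to $t^*=0$ with this last slope and returns the infeasible vector $M=(-\frac12,\frac12)$. With line 6, the loop stops in its first round and returns the minimizer $(0,\frac14)$.

## 5 Discussion and Future Work

Formula (5) accounts for both factors of $q$ in the running time: its sign bounds the number of rounds, and its form bounds the cost of a round. We have not improved the worst-case bound, and the question of Jia *et al.* (2018) about a linear-time algorithm is not addressed here.

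**Future work:** The proof of Lemma 3.4 uses only that $f$ is a sum of strictly convex functions of the individual frequencies, and that the minimizers exist. Deletion may therefore be useful for other noise models in which $M^A$ can be computed quickly.

# Supplementary material

## 6 Proofs

### 6.1 The main theorem

**Proof of Lemma 3.1.** Induction from the leaves gives $s_i\ge0$ and $0\le\theta_i\le1$. The claims about the signs and zeros of $u$ and $m$ follow.

Let $g_i=(u_{\bar i}-u_i)/w_i=u_{\bar i}(1-\theta_i)/w_i$, so that $\sum_{c\in\partial i}g_c=u_is_i$. If $i\in\mathcal B$, this sum is zero and $g_i=m_i$. If $i\in\mathcal V\setminus\mathcal B$, then $u_{\bar i}=(1+w_is_i)u_i$, so $g_i=u_is_i$. In both cases $g_i=m_i+\sum_{c\in\partial i}g_c$, so $g=Um$ by (1). Telescoping gives

$$(Km)_i=\sum_{j\in\Delta i}w_jg_j=1-u_i.$$

The vector $h=Km$ equals $1$ on $\mathcal B$. If $d$ vanishes on $\mathcal B$, then $h^\top K^{-1}d=m^\top d=0$, so $E(h+d)=E(h)+E(d)$. Thus $h$ is the required minimizer, and

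$$0<E(h)=m^\top h=\mathbf 1^\top m=\sum_{c\in\partial0}g_c=s_0.$$

Each of (4) and (5) is one pass over the tree. ∎

**Proof of Theorem 3.2.** To the current values of $t$ and $Z$, associate

$$M=-K^{-1}Z,\qquad y=t\mathbf 1-N-Z=t\mathbf 1+\nabla f(M).$$

Write $M^*,y^*$ for these vectors at $(t^*,Z^*)$. By (1) and (3), line 11 returns this $M^*$ and $UM^*$. We claim that every round starts with

$$M\ge0,\quad y\ge0,\quad \operatorname{supp}M\subseteq\mathcal B=\{i:y_i=0\},\quad \mu=\mathbf 1^\top M\le1,\tag{7}$$

and with $t\ge0$ in the "$\le$" case. Lines 1–2 ensure this for the first round.

By Lemma 3.1, lowering $t$ by $\delta\ge0$ and $Z$ by $\delta h$ has the effect

$$M\to M+\delta m,\qquad y\to y-\delta u,\qquad \mathbf 1^\top M\to\mu+\delta\sigma.\tag{8}$$

So $M$ stays nonnegative and supported in $\mathcal B$, and $y$ stays zero on $\mathcal B$. The entries of $y$ that change are those with $u_i>0$. They lie outside $\mathcal B$, and for them line 5 reads $P_i=t-y_i/u_i<t$. Hence $y$ stays nonnegative while the parameter decreases to $t^+$. If $t^+$ is finite, the new zeros there are exactly $\arg\max_iP_i$.

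By line 6, $t^*\le t$, and the mass stays at most one while the parameter decreases to $t^*$. Each round moves the parameter to $\max\{t^+,t^*\}$, in line 8 or line 10. Therefore line 8 preserves the claim, and after line 10 we have

$$M^*\text{ feasible},\quad y^*\ge0,\quad y^{*\top}M^*=0,\quad t^*(1-\mathbf 1^\top M^*)=0,\tag{9}$$

with $t^*\ge0$ in the "$\le$" case. Indeed, the final mass is one unless line 6 truncated $t^*$ to zero. The exit in line 2 also satisfies (9), since there $M^*=0$ and $y^*=-N\ge0$.

For any feasible $X$, convexity and (9) now give

$$f(X)-f(M^*)\ge(y^*-t^*\mathbf 1)^\top(X-M^*)=y^{*\top}X+t^*(1-\mathbf 1^\top X)\ge0.\tag{10}$$

So $M^*$ is the minimizer.

The set $\mathcal B$ starts nonempty and grows at every execution of line 8, so there are at most $q$ rounds. Every line costs $\mathcal O(q)$ steps, with $N$ computed in one downward pass. Only a fixed number of arrays of length $\mathcal O(q)$ are stored. ∎

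### 6.2 The extensions

**Proof of Corollary 3.3.** The pair $(t^*,Z^*)$ is feasible by (9). Let $(t,Z)$ be feasible, and put $y=t\mathbf 1-N-Z\ge0$ and $d=Z-Z^*=(t-t^*)\mathbf 1-y+y^*$. Since $K^{-1}Z^*=-M^*$, the objective at $(t,Z)$ exceeds that at $(t^*,Z^*)$ by

$$t-t^*-d^\top M^*+\tfrac12E(d)=t(1-\mathbf 1^\top M^*)+y^\top M^*+\tfrac12E(d),$$

where we used (9). All three terms on the right are nonnegative. If their sum is zero, then $d=0$, and the left side gives $t=t^*$. ∎

**Proof of Lemma 3.4.** Suppose that $M_i^*>\max\{M_i^A,0\}$, so that $i\in A$. Write $F^*$ and $F^A$ for the frequencies of $M^*$ and $M^A$. Send a flow of size $|F_k^*-F_k^A|$ along the edge above each $k\in\mathcal V$, downward if $F_k^*>F_k^A$ and upward if $F_k^*<F_k^A$. By (1), the net inflow at $k$ is $M_k^*-M_k^A$. This also holds at node $0$, because both vectors sum to one.

The net inflow at $i$ is positive. Walk backward from $i$ along edges with positive flow. Since a tree has no cycles, the walk ends at a node $j$ with outflow and no inflow. Thus $M_j^A>M_j^*\ge0$, so $j\in A$.

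Move a mass $\varepsilon$ from $i$ to $j$ in $M^*$, and from $j$ to $i$ in $M^A$. For small $\varepsilon>0$, each vector remains feasible for its own problem. On every edge of the walk, $F_k^*$ and $F_k^A$ each move by $\varepsilon$ toward the other, and no other frequency changes. Each term $\frac12w_k(F_k-\hat F_k)^2$ is strictly convex, so the sum of the two costs strictly decreases. This is impossible, since both vectors were optimal. ∎

**Proof of Theorem 3.5.** If $0\notin A$, then $\mathcal B$ is nonempty and $s_0>0$ by Lemma 3.1, so (6) is well defined. Let $M$ be the abundances of the vector $F$ in (6), including $M_0$. Substituting the formula for $y_c$ into that for $F_c$ and summing gives

$$\sum_{c\in\partial i}F_c=\beta_i-s_iy_i\qquad(i\in\mathcal V\cup\{0\}).$$

For $i\in\mathcal V\setminus A$, multiplying the formula for $y_i$ by $1+w_is_i$ gives $F_i=\beta_i-s_iy_i$, so $M_i=0$. If $0\notin A$, the choice of $y_0$ gives $M_0=1-(\beta_0-s_0y_0)=0$. Hence $M$ is supported in $A$.

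Moreover,

$$\frac{\partial f}{\partial M_i}=\sum_{j\in\Delta i}w_j(F_j-\hat F_j)=y_i-y_0,$$

and $y=0$ on $A$. The gradient is thus constant on $A$, so it is orthogonal to every change that is supported in $A$ and sums to zero. By convexity, $M=M^A$.

By Lemma 3.4, the set $A$ in Algorithm 2 always contains the support of $M^*$, so $f(M^A)\le f(M^*)$. At termination $M^A$ is feasible for (2), and therefore equals $M^*$. Each iteration removes a node from $A$, so at most $q+1$ vectors $M^A$ are computed. Each takes $\mathcal O(q)$ steps and reuses the same $\mathcal O(q)$ memory. ∎
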